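# The Price of Continuity for Generalized Unitarily Invariant Gauge Regularization

Claude

*Autonomous unpublished manuscript*

***Abstract*—The generalized unitarily invariant gauge (GUIG) expresses a concave spectral penalty $\sum_j g(\sigma_j)$ as the minimum of a column-wise penalty over factorizations $M=UV^T$. The column-wise penalty needs no singular value decomposition (SVD). We ask how close to this minimum one can come when the factors depend continuously on $M$, as they do after any fixed number of matrix products and column soft-thresholding steps. For $m\times n$ matrices with $m\ge n$ and any prescribed singular values, the best worst-case penalty is exactly $n\,g(\|M\|_*/n)$, however many columns are allowed. Continuity therefore reduces every concave gauge to a function of the nuclear norm, and the loss for the Schatten-$p$ penalty is exactly $n^{1-p}$. For the regularized least squares problem, singular value soft thresholding is minimax optimal among continuous solvers, for every concave $g$. A loss of the same order remains when the signs and order of the rank-one terms are ignored. For Lipschitz factorizations we prove an average-case bound, together with a construction that matches it up to constants on well-conditioned matrices.**

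***Index Terms*—Low rank matrix recovery, Gauge function, Bi-linear matrix factorization, Continuous selection, Borsuk–Ulam theorem.**

## I. Introduction

Concave functions of the singular values are standard regularizers in matrix completion (MC) and robust principal component analysis (RPCA), because they shrink large singular values less than the nuclear norm does. Their direct use requires repeated SVDs. Jia *et al.* [1] avoid this cost through the GUIG function. For factors $U\in\mathbb R^{m\times d}$ and $V\in\mathbb R^{n\times d}$, put
$$\lambda_i=\|U_{\cdot i}\|_2\|V_{\cdot i}\|_2,\qquad C_g(U,V)=\sum_{i=1}^d g(\lambda_i).$$
If $g$ is concave and nondecreasing, $g(0)=0$ and $d\ge\operatorname{rank}M$, then [1], [2]
$$G_g(M):=\min_{UV^T=M}C_g(U,V)=\sum_j g(\sigma_j(M)).\tag{1}$$
For $g(t)=t^p$ and $1/p=1/p_1+1/p_2$, this yields the bi-linear model
$$\|M\|_{S_p}^p=\min_{UV^T=M}\ \frac p{p_1}\sum_i\|U_{\cdot i}\|_2^{p_1}+\frac p{p_2}\sum_i\|V_{\cdot i}\|_2^{p_2}.\tag{2}$$

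The penalty in (2) is free of the SVD, but the minimizer that proves the identity is the SVD. The two are different kinds of objects. Singular vectors cannot be chosen continuously over all matrices, whereas matrix products, extrapolation and column soft thresholding, from which SVD-free iterations are built, are continuous operations. Continuous dependence on the data is also wanted when factors serve as features or when a solver is unrolled into a network.

In this paper, we ask: *what is the value of the gauge if the factorization must be a continuous function of the matrix?* The nonexistence of a continuous SVD does not settle this. A continuous factorization could pass from one choice of singular vectors to another through a few spare columns, and might lose only a constant factor. We show that it loses far more, and we determine the loss exactly. Our contributions are the following.

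First, every continuous factorization has an input on which its heaviest columns miss the leading singular directions. It follows that the continuous version of (1) equals $n\,g(\|M\|_*/n)$ for every spectrum and every $g$.

Second, we solve the corresponding minimax problem for GUIG regularized least squares. An optimal continuous solver is the proximal map of the nuclear norm, followed by an explicit factorization.

Third, we remove the sign and ordering ambiguities by asking only that the unordered collection of rank-one terms vary continuously. The Schatten-$p$ loss then lies between $(n/2)^{1-p}$ and $(n/2)^{1-p}+1$.

Fourth, for $L$-Lipschitz factorizations the obstruction holds on average, with $n$ replaced by a quantity of order $n/L^2$.

**Notations:** Throughout, $m\ge n\ge2$. The class $\mathcal G$ consists of the concave nondecreasing functions $g:[0,\infty)\to[0,\infty)$ with $g(0)=0$. It contains $\log(1+t/\varepsilon)$ and $t^p$ for $0\le p\le1$, where $0^0=0$. Every $g\in\mathcal G$ satisfies
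$$g(x)\ge \frac{g(t)}t\min\{x,t\}\qquad(x\ge0,\ t>0).\tag{3}$$
We write $\mathcal O_\sigma$ for the set of real $m\times n$ matrices with singular values $\sigma_1\ge\dots\ge\sigma_n\ge0$. Their rank is $r\ge1$ and their nuclear norm is $s=\sum_j\sigma_j$. An SVD is written $M=P\Sigma Q^T=\sum_{j=1}^n\sigma_jp_jq_j^T$. Finally, $J\in\mathbb R^{m\times n}$ is the identity padded with zero rows, and $x_+=\max\{x,0\}$.

## II. Related Work

### A. Bi-linear Representations of Spectral Functions

Jia *et al.* [1] prove (1) under the additional assumption that $g(e^t)$ is convex. Örnhag *et al.* [2, Theorem 1] prove it for all of $\mathcal G$. Related column penalties appear in [3], [4]. Chen *et al.* [5] recently studied critical points of the model based on (2), and obtained orthogonality properties, error bounds and linear convergence. These results concern one fixed input.

The earlier model of Xu *et al.* [6] uses Schatten quasi-norms of $U$ and $V$ in place of the column sums in (2). It has the continuous minimizer $U=P\Sigma^{p/p_1}Q^T$, $V=Q\Sigma^{p/p_2}Q^T$. Our question thus arises specifically from the passage to column-wise penalties.

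### B. Topological Obstructions

Franco [8] studies measurability and continuity of parametric low-rank approximations. Dym *et al.* [9] prove that continuous canonicalization is impossible for several group actions. Their weighted frames resemble the relaxed notion of continuity in our Section IV-A. Ballas *et al.* [10] study the topology of equal-norm frames, with applications to frame fields. We are not aware of earlier work that determines the concave column cost forced by continuity when the width is unrestricted.

Our topological tools are classical. The use of Borsuk's theorem against continuous approximation methods is due to DeVore *et al.* [14], and the use of open covers to count branches follows Smale [15]. For rank one, Theorem 1 below is essentially a form of Ky Fan's theorem [11]. For general spectra we use the Borsuk–Ulam theorem for Stiefel manifolds [12], [13].

## III. The Gauge of Continuous Factorizations

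### A. A Hard Input

We begin by specifying the maps under consideration.

**Definition 1.** *A factor map on $\mathcal S\subseteq\mathbb R^{m\times n}$ is a continuous map $M\mapsto(U,V)\in\mathbb R^{m\times d}\times\mathbb R^{n\times d}$, where $d$ is any positive integer. It is exact if $UV^T=M$ on $\mathcal S$. A $K$-branch factor map consists of $K$ factor maps on relatively open sets covering $\mathcal S$. Its cost at $M$ is the least cost among the branches defined at $M$.*

The width $d$ may exceed $n$, and zero columns cost nothing. Branches model, for example, taking the best of $K$ restarts. In this section we put
$$N=\lceil n/K\rceil,$$
so that $N=n$ for a single factor map. Padding with zero columns, we assume $d\ge N$.

**Theorem 1.** *For every $K$-branch factor map on $\mathcal O_\sigma$, exact or not, there is an input $M=\sum_j\sigma_jp_jq_j^T$ such that every branch defined at $M$ has the following property. Number its columns so that $\lambda_1\ge\lambda_2\ge\cdots$. If $1\le k<N$ and $\lambda_k>\lambda_{k+1}$, then*
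$$\langle V_{\cdot i},q_j\rangle=0\qquad\text{for all } i\le k,\ j\le N-k.$$

*Proof.* See Appendix A-A. □

For $K=1$, the theorem says that whenever $k<n$ columns stand out from the rest, they are confined to the $k$ *weakest* singular directions. The input does not depend on any penalty.

### B. The Value of the Continuous Gauge

One exact factor map is defined on all of $\mathbb R^{m\times n}$. We call it the polar map:
$$U=P\Sigma^{1/2}Q^T,\qquad V=Q\Sigma^{1/2}Q^T.\tag{4}$$
It makes no attempt to be column sparse. Nevertheless, no factor map has a better worst case.

**Theorem 2.** *Let $r\le N$. At the input of Theorem 1, every branch defined there satisfies*
$$C_g(U,V)\ge\Big(1-\frac{\|UV^T-M\|_*}{s}\Big)\,N g\Big(\frac sN\Big)\tag{5}$$
*for all $g\in\mathcal G$. For every spectrum $\sigma$ and every $g\in\mathcal G$,*
$$\min_{\text{exact factor maps}}\ \sup_{M\in\mathcal O_\sigma}C_g(U,V)=n\,g\Big(\frac sn\Big),\tag{6}$$
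*and the polar map attains the minimum. If $r=1$, the minimum over exact $K$-branch factor maps is $Ng(s/N)$.*

*Proof.* See Appendix A-B. □

The right side of (6) is the gauge of a matrix with $n$ equal singular values and the same nuclear norm as $M$. It contains no information about the rank.

**Example 1.** *For $g(t)=t^p$, the value in (6) is $n^{1-p}\|M\|_*^p$. We have $\|M\|_*^p\le\sum_j\sigma_j^p$, with equality at rank one. Hence the smallest constant $\rho$ for which an exact factor map on $\mathbb R^{m\times n}$ satisfies $C_g\le\rho\,G_g$ is $n^{1-p}$.*

The same constant applies to (2). That penalty is at least $C_g$, and it equals $C_g$ after the columns of (4) are continuously rescaled to the lengths $\lambda_i^{p/p_1}$ and $\lambda_i^{p/p_2}$.

**Example 2.** *If $g$ is strictly concave, Jensen's inequality and (6) show that the minimizer in (1) can be chosen continuously on $\mathcal O_\sigma$ if and only if $\sigma_1=\dots=\sigma_n$.*

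**Example 3.** *For fixed $p<1$, approximating the Schatten-$p$ gauge within a constant factor requires $\Omega(n)$ branches, even on matrices of rank one.*

### C. Continuous Solvers for GUIG Regularization

A solver need not reproduce its input, and may trade accuracy against penalty differently at different inputs. Consider the fully observed GUIG model
$$F_M(U,V)=\tfrac12\|UV^T-M\|_F^2+C_g(U,V),\tag{7}$$
with the regularization weight absorbed into $g$. Define
$$\Psi_N(\sigma)=\min_{c\ge0}\Big\{\frac12\sum_j\min\{\sigma_j,c\}^2+Ng\Big(\frac1N\sum_j(\sigma_j-c)_+\Big)\Big\}.\tag{8}$$
The minimum exists because $g$ is lower semicontinuous and $c$ may be restricted to $[0,\sigma_1]$. Let $\mathcal D_c(M)=\sum_j(\sigma_j-c)_+p_jq_j^T$ be the proximal map of $c\|\cdot\|_*$ [7].

**Theorem 3.** *Let $r\le N$. At the input of Theorem 1, every branch defined there satisfies $F_M(U,V)\ge\Psi_N(\sigma)$ for all $g\in\mathcal G$. For every spectrum $\sigma$ and every $g\in\mathcal G$,*
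$$\min_{\text{factor maps}}\ \sup_{M\in\mathcal O_\sigma}F_M(U,V)=\Psi_n(\sigma).\tag{9}$$
*The minimum is attained by applying the polar map to $\mathcal D_c(M)$, where $c$ attains $\Psi_n(\sigma)$. If $r=1$, the minimum over $K$-branch factor maps is $\Psi_N(\sigma)$.*

*Proof.* See Appendix A-C. □

Thus the choice of a concave penalty affects this optimal continuous solver only through the threshold $c$.

**Example 4.** *For $g(t)=\gamma t^0$, the minimum of (7) is $\sum_j\min\{\sigma_j^2/2,\gamma\}$, whereas (9) equals $\min\{\|M\|_F^2/2,\,n\gamma\}$. In the worst case, a continuous solver can do no better than returning zero or using $n$ columns.*

## IV. Weaker and Stronger Forms of Continuity

The bounds above invite two objections. They use the sign ambiguity of singular vectors, which is invisible in the rank-one terms that define the gauge. They also concern a single worst input. We treat these points in turn.

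### A. Unordered Rank-One Terms

**Definition 2.** *A decomposition rule assigns to each input $M$ a finite multiset $\mathcal T(M)$ of rank-one matrices with sum $M$. Its cost is $\sum_{T\in\mathcal T(M)}g(\|T\|_F)$. The rule is continuous if $M\mapsto\sum_{T\in\mathcal T(M)}\varphi(T)$ is continuous for every continuous $\varphi:\mathbb R^{m\times n}\to\mathbb R$ that is positively homogeneous of degree one.*

Terms may now be permuted, split or merged, and their number need not be bounded. The nonzero terms of an exact factor map form a continuous rule. On an orbit $\mathcal O_\sigma$ whose nonzero singular values are distinct, so do the terms of the SVD. A double singular value restores the full obstruction.

**Theorem 4.** *Let $\sigma=(y,y,0,\dots,0)$ with $y>0$, and let $g\in\mathcal G$. The least worst-case cost of a continuous decomposition rule on $\mathcal O_\sigma$ is $n\,g(2y/n)$.*

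*For $g(t)=t^p$, let $\rho_p$ be the infimum of the constants $\rho$ for which some continuous rule on $\mathbb R^{m\times n}$ has cost at most $\rho\,G_g$ everywhere. Then*
$$(n/2)^{1-p}\le\rho_p\le(n/2)^{1-p}+1.$$

*Proof.* See Appendix A-D. □

For fixed $p<1$ and large $n$, discarding signs and order therefore saves only a factor $2^{1-p}$, up to lower order terms.

### B. Lipschitz Factorizations and Random Inputs

Write $M^{1/2}=P\Sigma^{1/2}Q^T$. This matrix has the same scaling as the factors.

**Definition 3.** *An exact factor map on $\mathcal O_\sigma$ is $L$-stable if each factor $W\in\{U,V\}$ satisfies*
$$\|W(M)\|_F\le L\sqrt s,\qquad \|W(M)-W(M')\|_F\le L\|M^{1/2}-M'^{1/2}\|_F$$
*for all $M,M'\in\mathcal O_\sigma$.*

The polar map is $\sqrt2$-stable, by Lemma 3 in the appendix. Here we use the symmetric penalty
$$S_g(U,V)=\frac12\sum_i\big[g(\|U_{\cdot i}\|_2^2)+g(\|V_{\cdot i}\|_2^2)\big].$$
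For $g(t)=t^p$ this is the penalty in (2) with $p_1=p_2$. It equals $C_g$ whenever paired columns have equal lengths. Expectations below refer to $M\in\mathcal O_\sigma$ with independent, uniformly distributed left and right singular frames.

**Theorem 5.** *Put $\nu=(n-r)/L^2$ and assume $\nu\ge8r$. Every $L$-stable factor map satisfies*
$$\mathbb E\,S_g(U,V)\ge\frac1{12}\,\nu\, g\Big(\frac s\nu\Big)\qquad\text{for all }g\in\mathcal G.\tag{10}$$

*Proof.* See Appendix A-E. □

**Proposition 1.** *Let $\kappa=\sigma_1/\sigma_r$, and let $h$ be an integer with $\max\{16r,32\log n\}\le h\le n$. There is a factor map on $\mathcal O_\sigma$ that is $L$-stable with $L=13\sqrt{\kappa n/h}$ and satisfies $\mathbb E\,S_g\le2h\,g(s/h)$ for all $g\in\mathcal G$.*

*Proof.* See Appendix A-F. □

For this value of $L$ we have $\nu\le h\le181\kappa\nu$. In the common range of the two statements, (10) is therefore sharp up to a constant when $\kappa$ is bounded. For fixed $p<1$, Theorem 5 shows that a constant-factor approximation of the Schatten-$p$ gauge requires $L=\Omega(\sqrt{n/r})$, even on average, when $r\le n/2$.

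## V. Consequences for Matrix Recovery

Suppose that a continuous algorithm receives the entries of $M$ on a fixed set $\Omega$, or receives $M$ plus a fixed sparse corruption. Its output is a factor map in $M$, so (5) applies to both MC and RPCA. Recovery is usually expected only for incoherent matrices, and the obstruction persists among them.

**Proposition 2.** *Let $m=n$, $1\le\mu\le n$ and $N=n+1-\lceil n/\mu\rceil$. Every factor map on*
$$\{qq^T:\ \|q\|_2=1,\ \|q\|_\infty^2\le\mu/n\}$$
*has an input $M$ at which*
$$C_g(U,V)\ge Ng\big((1-\|UV^T-M\|_2)_+/N\big)\qquad\text{for all }g\in\mathcal G.$$

*Proof.* See Appendix A-G. □

For $\mu=2$, some incoherent rank-one input forces either relative error at least one or more than $n/2$ nonzero columns.

Consider Algorithm 1 of [1] with convex column penalties, such as $p=1/2$ and $p_1=p_2=1$. Its proximal updates, step sizes and extrapolation formulas are continuous. Any fixed number of these steps, started from a point that is fixed or continuous in the data, is subject to the bounds above. A better guarantee holding for all inputs with a fixed number of steps must therefore use a discontinuous operation. The candidates in that algorithm include the QR and SVD steps of the initialization, the restart test, and the deletion of a column whose partner has vanished.

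These statements do not conflict with fast convergence on typical data. The Lipschitz constant of an iteration may grow exponentially with the number of steps.

## VI. Conclusion

We determined the cost of requiring a GUIG factorization to depend continuously on its input. For every spectrum and every concave penalty, the optimal worst-case value is $n\,g(\|M\|_*/n)$, and nuclear norm shrinkage is an optimal continuous solver of the regularized problem. The obstruction survives branching, unordered terms and incoherence, and for Lipschitz maps it survives averaging. We have shown the branching bound to be sharp only for $K=1$ or $r=1$, and the constant $\rho_p$ is determined only within an additive one.

## Appendix A: Proofs

### A. Proof of Theorem 1

We recall the topological lemma together with its short proof.

**Lemma 1** ([12], [13])**.** *For $1\le j<n$, let $F_j:O(n)\to\mathbb R^{n-j}$ be continuous and satisfy $F_j(Q\operatorname{diag}(\epsilon))=\epsilon_jF_j(Q)$ for all $\epsilon\in\{\pm1\}^n$. Then the $F_j$ have a common zero.*

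*Proof.* Such tuples are the sections of a vector bundle of rank $n(n-1)/2$ over the closed manifold $O(n)/\{\pm1\}^n$, which has the same dimension. The section $F_j(Q)=(Q_{j+1,j},\dots,Q_{n,j})$ vanishes only when $Q$ is upper triangular, hence diagonal. This is a single point of the quotient. The zero is transverse, because the derivative at $I$ sends a skew-symmetric matrix to its strict lower triangle. The top Stiefel–Whitney number of the bundle is therefore one, so every continuous section has a zero [16]. □

*Proof of Theorem 1.* For $Q\in O(n)$ put $M(Q)=JQ\Sigma Q^T$, so that $p_j=Jq_j$. This matrix is unchanged by sign changes of the columns of $Q$.

Fix a branch with domain $\mathcal S$, and keep its original column labels. Let $\lambda_{(k)}$ be the $k$th largest coefficient, which is a continuous function of the input. For $1\le j<N$ and $M(Q)\in\mathcal S$, define
$$w_{ij}=(\lambda_i-\lambda_{(N-j+1)})_+\langle V_{\cdot i},q_j\rangle,\qquad f_j=\sum_{i=1}^d w_{ij}\,(1,i,\dots,i^{N-j-1}).\tag{11}$$
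For each $j$, at most $N-j$ of the numbers $w_{ij}$ are nonzero. Any $N-j$ of the Vandermonde vectors in (11) are linearly independent. Hence $f_j=0$ forces $w_{ij}=0$ for all $i$.

Let $\chi(M)=\min\{1,\operatorname{dist}(M,\mathcal O_\sigma\setminus\mathcal S)\}$, with $\chi=1$ if $\mathcal S=\mathcal O_\sigma$. This function is positive exactly on $\mathcal S$. The map $\chi(M(Q))f_j/(1+\|f_j\|_2)$ extends continuously by zero to $O(n)$, and it has the symmetry required in Lemma 1.

Stack these maps over the $K$ branches. Since $K(N-1)\le n-1$, the stack has $K(N-j)\le n-j$ coordinates. Pad it with zeros to obtain $F_j$, and set $F_j=0$ for $N\le j<n$. At a common zero of the $F_j$, every branch defined at $M(Q)$ has all $w_{ij}=0$.

Finally, suppose $\lambda_{(k)}>\lambda_{(k+1)}$ and $j\le N-k$. Each of the $k$ largest coefficients exceeds $\lambda_{(k+1)}\ge\lambda_{(N-j+1)}$. The corresponding columns of $V$ are therefore orthogonal to $q_j$. □

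### B. Proof of Theorem 2

The next lemma replaces any number of coefficients by exactly $N$ of them.

**Lemma 2.** *Let $\lambda_1\ge\dots\ge\lambda_d\ge0$ with $d\ge N$. There are $\theta_1\ge\dots\ge\theta_N\ge0$ with the following properties. Call $k\in\{0,\dots,N-1\}$ a break if $k=0$ or $\theta_k>\theta_{k+1}$.*

1. *$\sum_{i\le N}g(\theta_i)\le\sum_{i\le d}g(\lambda_i)$ for all $g\in\mathcal G$.*
2. *At every break, $\sum_{i>k}\theta_i=\sum_{i>k}\lambda_i$. At every positive break, $\lambda_k>\lambda_{k+1}$.*

*Proof.* By continuity, choose $\tau\ge\lambda_N$ with $\sum_{i\le N}\max\{\lambda_i,\tau\}=\sum_{i\le d}\lambda_i$. Put $\theta_i=\max\{\lambda_i,\tau\}$. Let $l<N$ be the number of coefficients exceeding $\tau$. The remaining coefficients are at most $\tau$ and sum to $(N-l)\tau$. By (3), their total penalty is at least $(N-l)g(\tau)$, which is also trivially true if $\tau=0$. This proves 1).

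At a positive break, $\theta_k>\tau$. Hence $\theta_i=\lambda_i$ for $i\le k$, and $\lambda_k>\theta_{k+1}\ge\lambda_{k+1}$. Equality of the total sums gives 2). □

*Proof of Theorem 2.* Take the input of Theorem 1 and any branch defined there. Sort its coefficients, apply Lemma 2, and put $x_j=p_j^TUV^Tq_j$. At a break $k$, the first $k$ columns do not contribute to $x_1,\dots,x_{N-k}$. The Cauchy–Schwarz and Bessel inequalities give
$$\sum_{j\le N-k}|x_j|\le\sum_{i>k}\sum_{j\le N-k}|\langle U_{\cdot i},p_j\rangle\langle V_{\cdot i},q_j\rangle|\le\sum_{i>k}\lambda_i=\sum_{i>k}\theta_i.\tag{12}$$

Put $t=s/N$ and $e=\|UV^T-M\|_*$, and let $k$ be the number of indices with $\theta_i\ge t$. If $k=N$, then (5) follows from Lemma 2. Otherwise $k$ is a break. Since $r\le N$ and the singular values are sorted, $\sum_{j\le N-k}\sigma_j\ge(N-k)t$. Also $\sum_j|\sigma_j-x_j|\le e$, because the nuclear norm dominates the absolute sum of diagonal entries. By (12),
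$$\sum_{i\le N}\min\{\theta_i,t\}=kt+\sum_{i>k}\theta_i\ge s-e.$$
Inequality (3) and Lemma 2 now give (5).

The polar map is continuous. Indeed, $V=(M^TM)^{1/4}$, and $U$ is a locally uniform limit of maps $M\,\pi(M^TM)$ with $\pi$ a polynomial, as one sees by approximating $\operatorname{sgn}(y)\sqrt{|y|}$ by odd polynomials. Its coefficients are the $n$ diagonal entries of $Q\Sigma Q^T$, whose sum is $s$. Jensen's inequality gives $C_g\le n\,g(s/n)$. Together with (5), this proves (6).

For $r=1$, partition $\{1,\dots,n\}$ into at most $K$ sets of size at most $N$. Let $D$ be the coordinate projection onto one of these sets. On the open set of matrices $M=s\,p_1q_1^T$ with $Dq_1\ne0$, define
$$w=Dq_1/\|Dq_1\|_2,\qquad U=\sqrt s\,p_1w^T,\qquad V=\sqrt s\,q_1w^T.\tag{13}$$
These formulas are invariant under $(p_1,q_1)\mapsto(-p_1,-q_1)$, so they define an exact factor map. Its coefficients $sw_i^2$ sum to $s$, and at most $N$ are nonzero. Its cost is thus at most $Ng(s/N)$. The domains of these maps cover $\mathcal O_\sigma$. □

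### C. Proof of Theorem 3

*Proof.* Keep $x_j$ and $\theta_i$ from the preceding proof. All sums run from $1$ to $N$ unless indicated. Put $t_j=\theta_{N+1-j}$, so that $t_1\le\dots\le t_N$. Let $c_j$ be the smallest $c\ge0$ with $\sum_l(\sigma_l-c)_+\le Nt_j$. Then $c_1\ge\dots\ge c_N$, and
$$c_j\sum_l(\sigma_l-c_j)_+=Nc_jt_j.\tag{14}$$

If $b<N$ and $c_b>c_{b+1}$, then $t_b<t_{b+1}$, so $N-b$ is a break. For such $b$, and also for $b=N$, inequality (12) reads $\sum_{j\le b}|x_j|\le\sum_{j\le b}t_j$. Multiply by $c_b-c_{b+1}$, where $c_{N+1}=0$, and sum over $b$. This gives
$$\sum_jc_j|x_j|\le\sum_jc_jt_j.\tag{15}$$

For $c,y\ge0$, introduce the Huber function
$$H(c,y)=\min_{x\in\mathbb R}\big\{\tfrac12(y-x)^2+c|x|\big\}=\int_0^y\min\{c,z\}\,dz=\tfrac12\min\{y,c\}^2+c(y-c)_+.$$
By Bessel's inequality and (15),
$$\tfrac12\|UV^T-M\|_F^2\ge\tfrac12\sum_j(\sigma_j-x_j)^2\ge\sum_j\big[H(c_j,\sigma_j)-c_jt_j\big].\tag{16}$$

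The sequences $c_j$ and $\sigma_j$ are both nonincreasing. For $j<l$ it follows that
$$H(c_j,\sigma_j)+H(c_l,\sigma_l)-H(c_j,\sigma_l)-H(c_l,\sigma_j)=\int_{\sigma_l}^{\sigma_j}\big(\min\{c_j,z\}-\min\{c_l,z\}\big)\,dz\ge0.$$
Summing over pairs gives $N\sum_jH(c_j,\sigma_j)\ge\sum_{j,l}H(c_j,\sigma_l)$. Insert this into (16) and use (14):
$$\tfrac12\|UV^T-M\|_F^2\ge\frac1N\sum_j\frac12\sum_l\min\{\sigma_l,c_j\}^2.$$
Lemma 2 and the monotonicity of $g$ give
$$C_g(U,V)\ge\sum_jg(t_j)\ge\frac1N\sum_jN g\Big(\frac1N\sum_l(\sigma_l-c_j)_+\Big).$$
Adding the last two inequalities shows that $F_M(U,V)$ is at least the average of the objective in (8) over $c_1,\dots,c_N$. Hence $F_M(U,V)\ge\Psi_N(\sigma)$.

Conversely, $\mathcal D_c$ is continuous and $\|\mathcal D_c(M)-M\|_F^2=\sum_j\min\{\sigma_j,c\}^2$. Applying the polar map to $\mathcal D_c(M)$ and using Jensen's inequality proves (9). For $r=1$ and general $K$, use (13) with $\sqrt{(s-c)_+}$ in place of $\sqrt s$. □

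### D. Proof of Theorem 4

*Proof.* For orthonormal $q_1,q_2\in\mathbb R^n$, put
$$\zeta=q_1+\mathrm iq_2,\qquad M=yJ(q_1q_1^T+q_2q_2^T).$$
The matrix $M$ is unchanged by $\zeta\mapsto e^{\mathrm i\alpha}\zeta$. For a real matrix $T$, set $z(T)=\zeta^TJ^TT\zeta$. If $T=\lambda uv^T$ with $\lambda>0$ and unit vectors $u,v$, then
$$|z(T)|=\lambda|\zeta^TJ^Tu|\,|v^T\zeta|=|\bar\zeta^{\,T}J^TT\zeta|\le\lambda.$$
Since $\zeta^TJ^TM\zeta=0$ and $\bar\zeta^{\,T}J^TM\zeta=2y$, summation over $\mathcal T(M)$ gives
$$\sum_Tz(T)=0,\qquad\sum_T|z(T)|\ge2y.\tag{17}$$

Define the moments
$$a_k(\zeta)=\sum_{T\in\mathcal T(M)}|z(T)|\big(z(T)/|z(T)|\big)^k,$$
where terms with $z(T)=0$ contribute zero. For fixed $\zeta$, the summand is a continuous positively homogeneous function of $T$. It depends on $\zeta$ uniformly continuously for $\|T\|_F=1$, and $\sum_T\|T\|_F$ is bounded on $\mathcal O_\sigma$ by Definition 2 and compactness. Hence $a_k$ is continuous. Moreover, $a_k(e^{\mathrm i\alpha}\zeta)=e^{2\mathrm ik\alpha}a_k(\zeta)$.

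The vectors $\zeta$ modulo phase form the smooth quadric $\{\zeta^T\zeta=0\}\subset\mathbb{CP}^{n-1}$, of complex dimension $n-2$ and degree two. The tuple $(a_2,\dots,a_{n-1})$ is a continuous section of $\bigoplus_{k=2}^{n-1}\mathcal H^{\otimes2k}$, where $\mathcal H$ is the hyperplane bundle. Its top Chern number is $2\prod_{k=2}^{n-1}(2k)\ne0$, so the section has a zero [16]. For $n=2$ there are no equations, and any $\zeta$ will do. By (17), at this point $a_1=\dots=a_{n-1}=0$ and $a_0\ge2y$.

We now use the classical Fejér kernel bound. For $|\omega|=1$, expanding the square gives
$$\sum_{T:\,z(T)\ne0}|z(T)|\,\Big|\sum_{k=0}^{n-1}\Big(\bar\omega\frac{z(T)}{|z(T)|}\Big)^k\Big|^2=na_0.$$
Choosing $\omega$ to be the phase of one term shows that this term satisfies $n^2|z(T)|\le na_0$. Thus $|z(T)|\le a_0/n$ for every $T$. By monotonicity and (3),
$$\sum_Tg(\|T\|_F)\ge\sum_Tg(|z(T)|)\ge n\,g(a_0/n)\ge n\,g(2y/n).$$
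The polar map gives the matching upper bound. For $g(t)=t^p$, division by $G_g(M)=2y^p$ yields $\rho_p\ge(n/2)^{1-p}$.

For the upper bound on $\rho_p$, split an arbitrary $M$ into the term
$$(\sigma_1-\sigma_2)p_1q_1^T=\mathcal D_{\sigma_2(M)}(M),$$
which is continuous in $M$, and a remainder. Decompose the remainder by the polar map. The first term costs at most $G_g(M)$. The remainder has singular values $\sigma_2,\sigma_2,\sigma_3,\dots,\sigma_n$. If their sum $s'$ is zero, it costs nothing. Otherwise each is at most $s'/2$, so (3) and monotonicity give $G_g(M)\ge2(s'/2)^p$. The remainder then costs at most
$$n^{1-p}(s')^p\le(n/2)^{1-p}G_g(M).\qquad\square$$

### E. Proof of Theorem 5

*Proof.* Put $t=s/\nu$. Let $\widetilde V$ be obtained from $V$ by replacing each column length $\ell$ by $(\ell-\sqrt t)_+$. This operation is 1-Lipschitz. Let $k(M)$ count the nonzero columns of $\widetilde V$, and put
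$$B_V=\|V-\widetilde V\|_F^2=\sum_i\min\{\|V_{\cdot i}\|_2^2,t\}\ge t\,k(M).$$

Write $P_r,Q_r$ for the first $r$ singular vectors. Fix $j\le r$ and condition on the other $r-1$ pairs. Then $(p_j,q_j)$ is uniform on a product of unit spheres $S^{m-r}\times S^{n-r}$. The smallest nonzero Laplace eigenvalue of this product is $n-r$.

The Lipschitz function $f=\widetilde V^Tq_j$ changes sign under $(p_j,q_j)\mapsto(-p_j,-q_j)$, since $M$ does not change. It therefore has conditional mean zero. The Poincaré inequality, averaged over the conditioning, gives
$$(n-r)\,\mathbb E\|f\|_2^2\le\mathbb E\|Df\|_{\mathrm{HS}}^2.$$

For a tangent vector $\xi=(\dot p_j,\dot q_j)$, we have almost everywhere
$$Df[\xi]=(D\widetilde V[\xi])^Tq_j+\widetilde V^T\dot q_j.$$
The matrix $M^{1/2}$ moves at speed $\sqrt{\sigma_j}\|\xi\|$. The first summand, as a linear map of $\xi$, thus has operator norm at most $L\sqrt{\sigma_j}$. Its rank is at most $k(M)$ almost everywhere, because the derivative of a Lipschitz function vanishes almost everywhere on its zero set. The second summand has squared Hilbert–Schmidt norm at most $\|\widetilde V\|_F^2\le L^2s$. Consequently,
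$$(n-r)\,\mathbb E\|\widetilde V^Tq_j\|_2^2\le2L^2(\sigma_j\,\mathbb Ek+s).$$

Summing over $j\le r$ gives $\mathbb E\|\widetilde V^TQ_r\|_F^2\le2t(\mathbb Ek+r)$. Since $4tr\le s/2$, we obtain
$$\mathbb E\|V^TQ_r\|_F^2\le2\,\mathbb E\|\widetilde V^TQ_r\|_F^2+2\,\mathbb EB_V\le6\,\mathbb EB_V+s/2.$$
The same argument bounds $\mathbb E\|U^TP_r\|_F^2$ in terms of the analogous quantity $B_U$. Exactness gives
$$s=\operatorname{tr}(P_r^TUV^TQ_r)\le\tfrac12\big(\|U^TP_r\|_F^2+\|V^TQ_r\|_F^2\big).$$
Therefore $\frac12\mathbb E(B_U+B_V)\ge s/12$. By (3), $S_g\ge\frac{g(t)}{2t}(B_U+B_V)$, which proves (10). □

### F. Proof of Proposition 1

We need a standard Lipschitz estimate; see also [17].

**Lemma 3.** *Let $f:[0,\infty)\to\mathbb R$ be $\ell$-Lipschitz. In the Frobenius norm, $A\mapsto f((AA^T)^{1/2})$ is $\sqrt2\ell$-Lipschitz. If $f(0)=0$, the map that applies $f$ to the singular values of $A$ is $\ell$-Lipschitz.*

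*Proof.* Let $S,S'$ be symmetric matrices with orthonormal eigenpairs $(\alpha_i,u_i)$ and $(\beta_j,v_j)$. For an $\ell$-Lipschitz function $f$ on $\mathbb R$,
$$\|f(S)-f(S')\|_F^2=\sum_{i,j}(f(\alpha_i)-f(\beta_j))^2\langle u_i,v_j\rangle^2\le\ell^2\|S-S'\|_F^2.$$
Apply this to $S=\left(\begin{smallmatrix}0&A\\A^T&0\end{smallmatrix}\right)$, using the even and the odd extension of $f$, respectively. □

*Proof of Proposition 1.* Put $Y=M^{1/2}$, $\Pi=P_rP_r^T$ and $\delta=\frac13\sqrt{h/n}$. Write $E=P_rQ_r^T=[E_1,E_2]$, where $E_1$ has $h$ columns. Define
$$R=\big(\delta I-(E_1E_1^T)^{1/2}\big)_+,\qquad A=[E_1,\,RE_2].$$
Since $E_1E_1^T+E_2E_2^T=\Pi$, the matrix $AA^T$ vanishes on $\ker\Pi$. On the range of $\Pi$, its eigenvalues have the form
$$y^2+(\delta-y)_+^2(1-y^2),\qquad0\le y\le1.$$
As $\delta\le1/3$, each is at least $4\delta^2/9$.

Let $Z$ be obtained from $A$ by replacing its nonzero singular values by one. Then $ZZ^T=\Pi$. Set
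$$U=(YY^T)^{1/2}Z,\qquad V=Y^TZ.$$
These factors satisfy $UV^T=M$, $U^TU=V^TV$ and $\|U\|_F^2=\|V\|_F^2=s$.

Write $\Delta$ for the difference between two inputs. Apply Lemma 3 to the functions $\min\{y/\sqrt{\sigma_r},1\}$, $(\delta-y)_+$ and $\min\{3y/(2\delta),1\}$. This gives, in turn,
$$\|\Delta E\|_F\le\sigma_r^{-1/2}\|\Delta Y\|_F,\qquad\|\Delta A\|_F\le(1+\sqrt2)\|\Delta E\|_F,\qquad\|\Delta Z\|_F\le\frac3{2\delta}\|\Delta A\|_F.$$
Both $\|\Delta U\|_F$ and $\|\Delta V\|_F$ are therefore at most
$$\sqrt2\|\Delta Y\|_F+\sqrt{\sigma_1}\|\Delta Z\|_F\le13\sqrt{\kappa n/h}\,\|\Delta Y\|_F.$$

If $\sigma_r(E_1)\ge\delta$, then $RE_2=0$. Only the first $h$ columns of $U,V$ can then be nonzero, and Jensen's inequality gives $S_g\le h\,g(s/h)$. In all cases, $S_g\le n\,g(s/n)\le n\,g(s/h)$.

Finally, represent $Q_r$ as $\Gamma(\Gamma^T\Gamma)^{-1/2}$, where $\Gamma$ is an $n\times r$ standard Gaussian matrix. Let $\Gamma_1$ consist of its first $h$ rows. By [18], each of the inequalities
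$$\sigma_r(\Gamma_1)\ge\sqrt h-\sqrt r-u,\qquad\sigma_1(\Gamma)\le\sqrt n+\sqrt r+u$$
fails with probability at most $e^{-u^2/2}$. Take $u=\sqrt h/4$. Since $r\le h/16$, we obtain
$$\sigma_r(E_1)\ge\sigma_r(\Gamma_1)/\sigma_1(\Gamma)\ge\delta$$
except with probability $2e^{-h/32}\le2/n$. Hence $\mathbb E\,S_g\le(h+2)g(s/h)\le2h\,g(s/h)$. □

### G. Proof of Proposition 2

*Proof.* Put $b=\lceil n/\mu\rceil$. Regard $\xi\in S^{N-1}$ as the coefficient vector of a polynomial of degree at most $N-1=n-b$. At least $b$ of its values at $1,\dots,n$ are nonzero. Clip these $n$ values at their $b$th largest modulus, preserving signs, and normalize to a unit vector $q(\xi)$. This map is continuous and odd, and $\|q(\xi)\|_\infty^2\le1/b\le\mu/n$.

Form $f_1\in\mathbb R^{N-1}$ as in (11), with $q_1=q(\xi)$ and $M=q_1q_1^T$. It is a continuous odd function of $\xi$, so it has a zero by the Borsuk–Ulam theorem. For $N=1$ there is no equation to solve. At this input, $V_{\cdot i}\perp q_1$ whenever $\lambda_i>\lambda_{(N)}$.

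Sort the coefficients, apply Lemma 2, and let $k$ be the largest break. Then $\theta_{k+1}=\dots=\theta_N$, and the first $k$ columns of $V$ are orthogonal to $q_1$. Therefore
$$1-\|UV^T-M\|_2\le q_1^TUV^Tq_1\le\sum_{i>k}\lambda_i=(N-k)\theta_N\le N\theta_N.$$
The claim follows from $C_g(U,V)\ge\sum_ig(\theta_i)\ge Ng(\theta_N)$. □
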